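# A Short Convergence Proof for CRACAU

Claude

*Autonomous unpublished manuscript*

***Abstract*—CRACAU, due to Du et al., is a Byzantine-tolerant learning algorithm in which edge server $j$ discards the $f_j$ longest of its $m_j$ gradients. We give a short proof that it converges linearly in mean square under the original assumptions: $L$-smooth, $\mu$-strongly convex costs with a common minimizer, and unbiased fault-free gradients with relative variance below $1/\max_j m_j$. The proof compares every gradient with one multiple of the current error and applies the triangle inequality. It needs only $f_j/m_j<\mu/(4L)$, in place of $\mu/(4.12L)$, and covers all the published step sizes. We also show that the published formula for the contraction factor can fail at small step sizes. Under the same assumptions, we correct that formula and prove that the fastest published rate is still achieved at a suitable step size.**

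***Index Terms*—Byzantine fault tolerance, edge computing, federated learning, norm filtering, stochastic gradient descent (SGD).**

## I. Introduction

Learning on edge devices requires protection against devices that report arbitrary gradients. In CRACAU [1], each edge server drops its longest gradients and forwards the sum of the others to the cloud. The main theorem of [1] says that this rule finds the exact optimum at a linear rate. It assumes smooth, strongly convex costs with a common minimizer, small relative noise, and a bounded fraction of faults.

*The published proof:* The argument in [1] expands the squared error and estimates a cross term and a second moment, treating faulty and fault-free gradients separately in each. It imports three lemmas from [2]. These rest on a numerical maximization and on extremal bounds for the mean and variance of a largest order statistic. The argument also has a gap. Equation (7) of [1] treats a fault-free gradient as unbiased after it has survived the filter, although survival depends on its value.

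*One reference vector:* We compare all gradients, at all servers, with a single vector $z$, a fixed multiple of the current error. Fault-free gradients are close to $z$ in mean square, and the filter preserves closeness to any vector up to an explicit loss. Since the second fact is deterministic, the distribution of the survivors never enters. The only result imported is a textbook inequality for smooth, strongly convex functions.

*Contributions:* Under Assumptions 1–6 of [1], restated in Section V-A, and $f_j/m_j<\mu/(4L)$ for every $j$, we establish the following.

1) CRACAU converges linearly in mean square on a step-size interval at least $L/\mu$ times as long as the published one (Theorem 1 and Corollary 1).
2) The published formula for the contraction factor is false in general, so this part of the claim cannot be proved as printed. It holds at every step size once one coefficient is changed (Propositions 1 and 2).
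3) At an explicit step size, our factor is no larger than the smallest published factor (Proposition 3).

Section II reviews earlier work, and Sections III and IV fix the model and the algorithm. Section V contains the entire convergence proof. Section VI compares rates, and Section VII concludes.

## II. State of the Art

Table I lists the closest analyses of this filter. We know of no earlier simplification or correction of the proof in [1].

**TABLE I. Analyses of the filter for strongly convex costs**

| Work | Edge layer | Error of fault-free gradients | Limit of the iterates |
|---|---|---|---|
| Gupta et al. [5] | no | additive, in mean square | near the optimum |
| Zhou et al. [6] | no | additive, uniformly bounded | near the optimum |
| Du et al. [1] | yes | relative, in mean square | the optimum (proof has a gap) |
| This article | yes | relative, in mean square | the optimum |

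### A. Byzantine-Tolerant ML

Discarding the longest gradients was studied by Gupta and Vaidya [3], Ghosh et al. [4], and Gupta, Liu, and Vaidya [5]. The work closest to our method is that of Zhou et al. [6]. Their Theorem 1, for which they acknowledge an earlier precursor, bounds the distance from the filtered average to an *arbitrary* vector in terms of the largest fault-free deviation from that vector. They take the vector to be the true gradient and combine the bound with the contraction of a gradient step.

Our Lemma 2 is a variant of their inequality, with a sum of deviations in place of the maximum. A sum passes directly through Minkowski's inequality. A summed bound of the same kind appears in [7] for the trimmed mean. What we add is the use of a multiple of the error as the reference vector, which handles the noise, the curvature, and the differences between servers together.

Viewing robust aggregation as an inexact gradient is the theme of [8]. Linear convergence of fault-free SGD under relative noise is well known [9], and our Lemma 1 is a calculation of that standard type.

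### B. Edge-Based ML

The three-level algorithm and all the assumptions are those of [1]. Its analysis adapts that of Echo-CGC [2], which uses order-statistic bounds of Gumbel, Hartley and David, and Papadatos. We use no lemma from either paper.

## III. Preliminaries

### A. SGD in Edge Computing

There are one cloud server and $n$ edge servers, all fault-free, running in synchronous rounds. Edge server $j$ has a cost $Q_j:\mathbb R^d\to\mathbb R$ and hears from $m_j$ workers in each round. The goal is to minimize $\sum_jQ_j$.

### B. Fault Model

In a given round, $b_j\le f_j$ of the workers at server $j$ are Byzantine. The others form a set $\mathcal H_j$ of size $h_j=m_j-b_j$. These sets may change between rounds. Byzantine workers send arbitrary vectors, which may depend on all the other gradients of the round. We write

$$M=\sum_j m_j,\quad F=\sum_j f_j,\quad B=\sum_j b_j,\quad H=M-B,\quad r=F/M.$$

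## IV. The Algorithm CRACAU

### A. Description

In round $t$, worker $i$ at server $j$ reports a vector $g_{j,i}$. Server $j$ removes exactly $f_j$ vectors of largest Euclidean norm, with any rule for ties, and sends the sum $g_j$ of the survivors. The cloud sets

$$\theta^{t+1}=\theta^t-\eta g,\qquad g=\sum_j g_j .$$

### B. The Published Guarantee

Let $L,\mu,\sigma$ be the constants of Section V-A. Put $k_h=1+(h-1)/\sqrt{2h-1}$ and $\alpha_h=h\sigma^2+(1+k_h\sigma)^2$, and define

$$\beta=\sum_j\big[(h_j-f_j)\mu-b_j(1+k_{h_j}\sigma)L\big],\qquad \gamma=nL^2\sum_j m_j(h_j\alpha_1+b_j\alpha_{h_j}).$$

The theorem of [1] states that if $\mu m_j>4.12Lf_j$ for all $j$, then $\beta>0$ and every step size $0<\eta<2\beta/\gamma$ contracts the mean-square error. The factor printed there is

$$\rho(\eta)=1-2\beta\eta+\gamma\eta^2,\tag{1}$$

whose minimum is $1-\beta^2/\gamma$.

## V. Convergence Proof

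We fix a round $t$. The expectation $\mathbb E$ is conditional on the state before the round's data batches are drawn, including $\theta^t$ and the sets $\mathcal H_j$. For a random vector $Y$, let $\|Y\|_{\rm rms}=(\mathbb E\|Y\|^2)^{1/2}$. This norm obeys the triangle inequality (Minkowski's inequality).

### A. Assumptions

The following hold for every server $j$, all $\theta,\theta'\in\mathbb R^d$, every round, and every $i\in\mathcal H_j$.

*Assumption 1:* $Q_j$ is convex and differentiable.

*Assumption 2:* $\|\nabla Q_j(\theta)-\nabla Q_j(\theta')\|\le L\|\theta-\theta'\|$.

*Assumption 3:* $\langle\nabla Q_j(\theta)-\nabla Q_j(\theta'),\theta-\theta'\rangle\ge\mu\|\theta-\theta'\|^2$, where $\mu>0$.

*Assumption 4:* $\mathbb E g_{j,i}=\nabla Q_j(\theta^t)$.

*Assumption 5:* $\|g_{j,i}-\nabla Q_j(\theta^t)\|_{\rm rms}\le\sigma\|\nabla Q_j(\theta^t)\|$, where $\sigma\ge0$ and $\sigma^2<1/m_j$.

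*Assumption 6:* One point $\theta^*$ minimizes every $Q_j$.

Independence between workers is not needed. Note that $\mu\le L$ and $\sigma<1$.

Put $x=\theta^t-\theta^*$ and $v_j=\nabla Q_j(\theta^t)=\nabla Q_j(\theta^t)-\nabla Q_j(\theta^*)$. The standard coercivity inequality for a $\mu$-strongly convex function with $L$-Lipschitz gradient [10, Theorem 2.1.12], applied at $\theta^t$ and $\theta^*$, reads

$$\|v_j\|^2+\mu L\|x\|^2\le(L+\mu)\langle v_j,x\rangle.\tag{2}$$

### B. Convergence Analysis

Define

$$\delta=\frac{L-\mu}{L+\mu},\qquad \Lambda=\frac{(1+\sigma^2)(L+\mu)}2,\qquad q=\sqrt{\frac{\delta^2+\sigma^2}{1+\sigma^2}},$$

so that

$$1-q^2=\frac{1-\delta^2}{1+\sigma^2}=\frac{(1+\sigma^2)\mu L}{\Lambda^2}.\tag{3}$$

Let $A=H-F$ and $C=B+qH$.

**Theorem 1.** *Suppose that Assumptions 1–6 hold and that $\mu m_j>4Lf_j$ for all $j$. In every round and for every $\eta>0$,*

$$\mathbb E\|\theta^{t+1}-\theta^*\|^2\le\lambda(\eta)^2\|\theta^t-\theta^*\|^2,\qquad \lambda(\eta)=|1-\eta\Lambda A|+\eta\Lambda C.\tag{4}$$

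*Moreover, $\lambda(\eta)<1$ whenever*

$$0<\eta<\bar\eta:=\frac{2}{(1+\sigma)^2LM}.$$

*For each such $\eta$ and each starting point, $\theta^t$ converges to $\theta^*$ linearly in mean square.*

We prove (4) here and the remaining assertions in Section V-C. The reference vector is $z=\Lambda x$.

*Part A: Fault-free gradients are close to $z$.*

**Lemma 1.** *Under Assumptions 1–6, $\|g_{j,i}-z\|_{\rm rms}\le q\|z\|$ for all $j$ and all $i\in\mathcal H_j$.*

*Proof.* Assumptions 4 and 5 give $\mathbb E\|g_{j,i}\|^2\le(1+\sigma^2)\|v_j\|^2$. Expanding the square and using (2) and (3),

$$\begin{aligned}\mathbb E\|g_{j,i}-z\|^2&\le\Lambda^2\|x\|^2+(1+\sigma^2)\big(\|v_j\|^2-(L+\mu)\langle v_j,x\rangle\big)\\&\le\big(\Lambda^2-(1+\sigma^2)\mu L\big)\|x\|^2=q^2\|z\|^2.\qquad\blacksquare\end{aligned}$$

*Part B: The filter preserves closeness.*

**Lemma 2.** *If $b_j\le f_j\le h_j$, then for all reported vectors and every $w\in\mathbb R^d$,*

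$$\|g_j-(h_j-f_j)w\|\le b_j\|w\|+\sum_{i\in\mathcal H_j}\|g_{j,i}-w\|.$$

*Proof.* At least $h_j-f_j$ fault-free vectors survive. Let $I$ index exactly that many of them, and let $J$ be any $b_j$ of the $f_j$ indices in $\mathcal H_j\setminus I$. The other survivors are the $b_j$ shortest vectors outside $I$, so their total length is at most $\sum_{i\in J}\|g_{j,i}\|$. Hence

$$\|g_j-(h_j-f_j)w\|\le\sum_{i\in I}\|g_{j,i}-w\|+\sum_{i\in J}\big(\|g_{j,i}-w\|+\|w\|\big).$$

The sets $I$ and $J$ are disjoint subsets of $\mathcal H_j$, so the claim follows. ∎

*Part C: The update.* Lemma 2 applies because $m_j>4f_j$. Take $w=z$, sum over the servers, and use Lemma 1:

$$\|g-Az\|_{\rm rms}\le(B+qH)\|z\|=\Lambda C\|x\|.$$

Since

$$\theta^{t+1}-\theta^*=(1-\eta\Lambda A)x-\eta(g-Az),$$

the triangle inequality gives (4).

### C. Convergence of CRACAU

We have $\lambda(\eta)=\max\{1-\eta\Lambda(A-C),\ \eta\Lambda(A+C)-1\}$. It therefore suffices to show that $C<A$ and $\bar\eta\Lambda(A+C)\le2$.

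*Fault tolerance:* Summing $4Lf_j<\mu m_j$ gives $4r<\mu/L\le1-\delta$. As $m_j-4f_j$ is a positive integer, $\sigma^2m_j<1\le m_j-4f_j$, and summing gives $\sigma^2<1-4r$. With $s=\max\{\delta,\sigma^2\}$, (3) now yields

$$1-q^2\ge\frac{1-s^2}{1+s}=1-s>4r.\tag{5}$$

By Cauchy–Schwarz and $M^2\le(H+F)^2=A^2+4rMH$,

$$C^2\le M(B+q^2H)=M^2-MH(1-q^2)\le A^2-MH(1-q^2-4r).\tag{6}$$

Since $A\ge M-2F>0$, (5) and (6) give $C<A$.

*Step size:* From $q\le\delta+\sigma$ we get $A+C\le(1+q)M\le(1+\delta)(1+\sigma)M$. Also, $\Lambda(1+\delta)=(1+\sigma^2)L\le(1+\sigma)L$. Thus $\Lambda(A+C)\le(1+\sigma)^2LM=2/\bar\eta$.

*Conclusion:* For $0<\eta<\bar\eta$, the factor $\lambda(\eta)$ is below $1$, and it depends on the round only through $B\in\{0,\dots,F\}$. Let $\bar\lambda<1$ be its largest value. Iterating (4) bounds the mean-square error after $t$ rounds by $\bar\lambda^{2t}\|\theta^0-\theta^*\|^2$. This proves Theorem 1. ∎

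**Corollary 1.** *Under the hypotheses of Theorem 1, $0<2\beta/\gamma\le(\mu/L)\bar\eta$. In particular, Theorem 1 covers every fault fraction and step size allowed in [1].*

*Proof.* Since $\alpha_h\ge(1+\sigma)^2$ and $n\sum_jm_j^2\ge M^2$,

$$\gamma\ge(1+\sigma)^2L^2M^2,\qquad\text{while}\qquad\beta\le\mu M.\tag{7}$$

This gives the upper bound. For positivity, note that $k_h\le1+\sqrt{(h-1)/2}\le\sqrt{h+1}$, so $k_{h_j}\sigma<1$ whenever $b_j\ge1$. Each summand of $\beta$ is therefore at least $(m_j-2f_j)\mu-2f_jL\ge\mu m_j-4Lf_j>0$. ∎

## VI. Rate Evaluation

This section examines the printed factor (1). The convergence proof does not depend on it.

### A. The Printed Factor Can Fail

**Proposition 1.** *There is an instance satisfying Assumptions 1–6 and $\mu m_j>4.12Lf_j$, with i.i.d. fault-free gradients, in which $\mathbb E\|\theta^{t+1}-\theta^*\|^2>\rho(\eta)\|\theta^t-\theta^*\|^2$ for all sufficiently small $\eta>0$.*

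*Proof.* Take $n=d=1$, $Q_1(\theta)=\theta^2/2$, $\mu=L=1$, $m_1=14$, and $b_1=f_1=1$. Each fault-free worker independently reports $7\theta/4$ with probability $1/10$ and $11\theta/12$ otherwise. The mean is $\theta$ and the variance is $\theta^2/16$, so $\sigma=1/4$ is admissible. Since $k_{13}=3.4$, we have $\beta=10.15$.

Let $\theta^t=1$, and let $Y$ be the largest fault-free report. Then $\mathbb EY=\frac74-\frac56(0.9)^{13}>\frac32$. The Byzantine worker sends $-0.98Y$, so the filter removes one copy of $Y$. Thus $\mathbb Eg=13-1.98\,\mathbb EY<10.03$, and

$$\mathbb E(1-\eta g)^2\ge1-20.06\eta>1-20.3\eta+\gamma\eta^2=\rho(\eta)$$

for $0<\eta<0.24/\gamma$. ∎

### B. The Corrected Factor

Let $\tilde\beta$ be obtained from $\beta$ by replacing each product $b_jk_{h_j}$ with $c_j=(\sqrt{f_j}+\sqrt{b_j})\sqrt{h_j}$.

**Proposition 2.** *Under the hypotheses of Theorem 1, for every $\eta>0$,*

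$$\mathbb E\|\theta^{t+1}-\theta^*\|^2\le(1-2\tilde\beta\eta+\gamma\eta^2)\|\theta^t-\theta^*\|^2.$$

*In particular, the factor (1) is valid as printed if $\sigma=0$, or if each server has either $f_j=0$ or $b_j=f_j\ge8$.*

*Proof.* Fix $j$, put $e_i=g_{j,i}-v_j$, and take $I$ and $J$ as in Lemma 2. The same comparison of lengths gives

$$\Big\|g_j-(h_j-f_j)v_j-\sum_{i\in\mathcal H_j}e_i\Big\|\le b_j\|v_j\|+\sum_{i\in\mathcal H_j\setminus I}\|e_i\|+\sum_{i\in J}\|e_i\|.$$

The last two sums total at most $(\sqrt{f_j}+\sqrt{b_j})(\sum_{i\in\mathcal H_j}\|e_i\|^2)^{1/2}$, whose expectation is at most $c_j\sigma\|v_j\|$. As $\mathbb Ee_i=0$ for $i\in\mathcal H_j$,

$$\|\mathbb Eg_j-(h_j-f_j)v_j\|\le(b_j+c_j\sigma)L\|x\|.$$

Assumption 3 then gives $\mathbb E\langle x,g\rangle\ge\tilde\beta\|x\|^2$. Lemma 2 with $w=0$ and (7) give $\|g\|_{\rm rms}\le H(1+\sigma)L\|x\|\le\sqrt\gamma\|x\|$. Expanding $\mathbb E\|x-\eta g\|^2$ proves the bound. In the listed cases $\tilde\beta\ge\beta$, where the case $b_j=f_j\ge8$ uses $k_h\ge\sqrt{h/2}$. ∎

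This direct repair does not by itself prove the theorem of [1]. The values $n=1$, $m_1=5$, $b_1=f_1=1$, $\mu=1$, $L=1.2$, and $\sigma=0.4$ are admissible there, yet $\tilde\beta=-0.12$. Theorem 1 covers this case.

### C. The Fastest Rate

Take $\eta_*=1/(\Lambda A)$, and put $\lambda_*=\lambda(\eta_*)=C/A$. Since $MH\ge A^2$, (5) and (6) give

$$\lambda_*^2\le q^2+4r<1.\tag{8}$$

Like the step $\beta/\gamma$ of [1], $\eta_*$ depends on the actual number of faults. If that number is unknown, one may count additional workers as Byzantine until $B=F$. The step $1/(\Lambda(M-2F))$ then achieves the bound (8) in every round.

**Proposition 3.** *Under the hypotheses of Theorem 1, $\lambda_*^2\le1-\beta^2/\gamma$.*

*Proof.* Put $\nu=\mu/L$ and $p=1+\sigma^2$. By (3) and (7),

$$1-q^2=\frac{4\nu}{(1+\nu)^2p},\qquad\frac{\beta^2}\gamma\le\frac{\nu^2}p.$$

If $F=0$, then $1-\lambda_*^2=1-q^2\ge\nu/p$, which suffices. Otherwise some $m_j\ge5$, so $p<6/5$.

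*Case $\nu\le1/2$.* By (8), $4r<\nu$, and $p+\nu<16/9$,

$$1-\lambda_*^2\ge\frac{16\nu}{9p}-\nu\ge\frac{\nu^2}p.$$

*Case $\nu>1/2$.* Here $1-q^2>20/27$, so $q<0.51$. Put $u=B/M$ and

$$D=\frac{A-C}M=1-q-r-(2-q)u,\qquad X=1-r-2(1+q)u.$$

If $b_j\ge1$, then $h_j\ge4$ and $k_{h_j}\ge2$, so

$$(1+k_{h_j}\sigma)L\ge(1+2\sigma)(1+2\delta)\mu\ge(1+2q)\mu.$$

Hence $0<\beta\le\mu MX$. By (7), $\sqrt\gamma\ge(1+\sigma)(1+\delta)\mu M\ge(1+q)\mu M$. Since $\lambda_*\ge q$ and $A\le M$, we also have $1-\lambda_*^2\ge(1+q)D$. It therefore suffices to prove

$$(1+q)^3D-X^2\ge0.$$

For fixed $q$, the left side is concave in $(r,u)$. By (5), this point lies in the triangle $0\le u\le r\le r_0$, where $r_0=(1-q^2)/4$. We check the three vertices, using $(1-q)(1+q)^2=1+q(1-q-q^2)\ge1$.

| $(r,u)$ | $(1+q)^3D$ | $X$, which is positive |
|---|---|---|
| $(0,0)$ | $(1+q)^3(1-q)\ge1$ | $1$ |
| $(r_0,0)$ | $(1+q)^3(1-q)(3-q)/4\ge3/4$ | $(3+q^2)/4<0.82$ |
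| $(r_0,r_0)$ | $(1-q^2)^3/4>0.1$ | $\big(1+q(2q-1)(q+2)\big)/4<0.3$ |

The inequality holds at each vertex, and hence on the triangle. ∎

When $L\ge2\mu$, the estimates for $F=0$ and for $\nu\le1/2$ also give $\lambda_*^2\le1-0.48\,\mu/L$. By (7), the printed factor is never below $1-(\mu/L)^2$. The number of rounds needed for a fixed reduction of the error thus improves from quadratic to linear in $L/\mu$.

## VII. Conclusion

Under the assumptions of [1], the convergence of CRACAU follows from two facts. Fault-free gradients lie near one common multiple of the error, and the filter preserves closeness to any vector. The resulting proof needs no order statistics and no independence between workers. It allows local fault fractions below $\mu/(4L)$ and every published step size. The printed contraction factor omits the bias caused by filtering and can fail at small steps, but its best value is achieved at the step size $\eta_*$.
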